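# Separation Rates in $L^\rho$ for Supersmooth Testing on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the uniformity of a density on the sphere against analytic alternatives, from $N$ directions perturbed by supersmooth random rotations. Kim, Koo and Pham Ngoc (2016) studied separation in $L^2$, for three ranges of the smoothness exponents and up to powers of $\log N$. We treat all smoothness exponents and separation in $L^\rho$, and prove an explicit lower bound for every $1\le\rho\le\infty$. One test, depending neither on the class nor on $\rho$, attains it up to a power of $\log\log N$ for all $\rho\in[1,4]\cup[8,\infty]$. We obtain the rate up to a constant for $\rho\le2$, for $\rho=\infty$, and for every $\rho$ in a regime that includes real analytic densities with Gaussian noise. In the other regimes a small power of $\log N$ remains open when $4<\rho<8$.

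**Keywords:** spherical deconvolution, minimax testing, supersmooth error, analytic classes, eigenfunction estimates.

**MSC 2020.** Primary 62G10, secondary 62H11.

## 1 Introduction

We study how far a density on the sphere must be from uniform before noisy data reveal the difference. The observations are
$$Y_i=W_iX_i,\qquad i=1,\dots,N,\tag{1}$$
where $X_i\in\mathbb S^2$ has unknown density $f$, $W_i\in\mathbb{SO}(3)$ has known density $h$, and all variables are independent. The harmonics of degree $k$ of $f$ decay like $e^{-pk^r}$, and the noise damps them by about $e^{-qk^s}$.

Model (1) has been proposed for the arrival directions of cosmic rays. There an anisotropy may be concentrated near a few sources or near a great circle. The $L^\rho$ norms with $\rho>2$ give such features more weight than the $L^2$ norm does.

Estimation in (1) goes back to Healy et al. (1998) and Kim and Koo (2002). Testing with $L^2$ separation was studied by Butucea (2007) on the line, by Schluttenhofer and Johannes (2020) on the circle, and by Lacour and Pham Ngoc (2014) for Sobolev classes on the sphere. The closest work is Kim, Koo and Pham Ngoc (2016), KKP below. They consider analytic classes with $s<r/2$, $s=r$ or $r<s/2$, and state bounds that agree up to powers of $\log N$.

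In Gaussian sequence models, Laurent et al. (2012) and Ingster et al. (2012) give rates when separation is measured by a norm of the coefficients. For general Gaussian shift problems, Abdalla et al. (2026) and the preprint arXiv:2612.47594 describe the detection radius by a variational quantity. To our knowledge it has not been evaluated for $L^\rho$ norms of spherical harmonics.

We remove the restrictions on $(r,s)$ and the logarithmic gap of KKP, and we extend the problem from $L^2$ to $L^\rho$. The extension is the main contribution. The least favourable alternatives are sums of randomly rotated harmonics, concentrated along great circles for $2<\rho\le4$ and at points for $\rho\ge8$. To match them we add two statistics to the quadratic one. The first estimates the trace of a high power of a multiplication operator. The second scans over sets of peaks.

Section 2 recalls some harmonic analysis and Section 3 defines the problem and the test. Section 4 states the results and Section 5 gives examples. The proofs are in Section 6 and the technical lemmas in the Appendix.

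## 2 Some preliminaries

Densities and norms refer to the uniform probability $\mu$ on $\mathbb S^2$, so the uniform density is $1$. Positive constants $c,C$ may depend on $\rho$, the class and the noise, but not on $N$, $f$ or the degrees involved. We write $a\asymp b$ if $c\le a/b\le C$.

Let $\mathcal E_k$ be the space of real harmonics of degree $k$, of dimension $d_k=2k+1$. The projection $\Pi_k$ onto it has kernel $d_kP_k(x^\top x')$, where $P_k$ is the Legendre polynomial.

A *window* is a set of integers $I=\{K,\dots,K+w-1\}$ with $1\le w\le K$. Let $\Pi_I$ be the projection onto $\mathcal E_I=\bigoplus_{k\in I}\mathcal E_k$, let $Z_I$ be its kernel, and let $D=\dim\mathcal E_I\in[2Kw,3Kw]$. The unit vectors $z_x=Z_I(x,\cdot)/\sqrt D$ satisfy $u(x)=\sqrt D\langle u,z_x\rangle$ for $u\in\mathcal E_I$. Put $\Gamma(x,x')=\langle z_x,z_{x'}\rangle=Z_I(x,x')/D$. If $x^\top x'=\cos\theta$, Theorem 7.3.3 of Szegő (1975) gives
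$$|\Gamma(x,x')|\le\max_{k\in I}|P_k(\cos\theta)|\le C(1+K\sin\theta)^{-1/2}.\tag{2}$$

By the Marcinkiewicz–Zygmund inequalities (Dai and Xu, 2013, Chapter 5), there is a $c/K$-separated set $\Lambda\subset\mathbb S^2$ such that all spherical polynomials $u$ of degree at most $2K$ satisfy
$$\|u\|_8^8\le CK^{-2}\sum_{x\in\Lambda}u(x)^8,\qquad \|u\|_\infty\le C\max_{x\in\Lambda}|u(x)|.\tag{3}$$
At most $C(j+1)$ points of $\Lambda$ lie at distance between $j/K$ and $(j+1)/K$ from $\pm x$. Hence $|\Lambda|\le CK^2$ and, by (2),
$$\max_x\sum_{x'\in\Lambda}\Gamma(x,x')^4\le C\log(2K).\tag{4}$$

Finally, set
$$S_\rho(I)=\begin{cases}(K^{1/2}w^{3/2})^{1/2-1/\rho},&2\le\rho\le6,\\ (Kw)^{1/2}K^{-2/\rho},&6\le\rho\le\infty.\end{cases}$$
Sogge (1986) proved that $\|u\|_6\le Ck^{1/6}\|u\|_2$ on $\mathcal E_k$. Apply the Cauchy–Schwarz inequality over $k\in I$, and interpolate with the $L^2$ norm and with $\|u\|_\infty\le\sqrt D\|u\|_2$. This gives
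$$\|u\|_\rho\le CS_\rho(I)\|u\|_2,\qquad u\in\mathcal E_I,\quad 2\le\rho\le\infty.\tag{5}$$

## 3 Testing uniformity on the sphere

### 3.1 Model and assumptions

For $p,r,Q>0$, put $\alpha_k=e^{-pk^r}$ and
$$\mathcal A_{p,r}(Q)=\Big\{f\text{ a density}:\ \sum_{k\ge1}\alpha_k^{-2}\|\Pi_kf\|_2^2\le Q^2\Big\}.$$
The risk of a possibly randomized test $T$ of $H_0:f=1$ is
$$R_N(T,\rho,\varepsilon)=\mathbb P_1(T=1)+\sup\{\mathbb P_f(T=0):f\in\mathcal A_{p,r}(Q),\ \|f-1\|_\rho\ge\varepsilon\}.$$

The density of $Y_i$ is $g=Hf$, where $Hf(x)=\int h(R)f(R^{-1}x)\,dR$. The operator $H$ fixes constants and preserves each $\mathcal E_k$. Let $H_k$ be its restriction to $\mathcal E_k$.

**Assumption 1.** There are $q,s,b_0,b_1>0$, $k_0\ge0$ and $\nu\in\mathbb R$ such that, for $k\ge1$,
$$\|H_k^{-1}\|_{\rm op}\le b_0k^{\nu}e^{q(k+k_0)^s},\qquad \|H_k\|_{\rm op}\le b_1k^{-\nu}e^{-q(k+k_0)^s}.$$

For $k_0=0$ this is the assumption of KKP with $\nu_0=\nu_1$. If the two inequalities hold with different exponents $\nu_0$ and $\nu_1$, our upper bounds hold with $\nu_0$ and our lower bounds with $\nu_1$. The shift $k_0=1/2$ covers the Gaussian law, for which $H_k=e^{-qk(k+1)}\mathrm{Id}$.

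The noise level at degree $k$ is
$$\sigma_k=N^{-1/2}k^\nu e^{q(k+k_0)^s}.$$
We write $\alpha_I,\sigma_I$ for the minima of $\alpha_k,\sigma_k$ over $I$, and $\bar\alpha_I,\bar\sigma_I$ for the maxima.

### 3.2 Test procedure

Let $\bar K=\lceil(\log N)^{2/s}\rceil$ and $\ell=\lceil\log\bar K\rceil\asymp\log\log N$. Let $\Pi$ be the projection onto $\mathcal E=\bigoplus_{k=1}^{\bar K}\mathcal E_k$. With an independent standard Gaussian vector $\zeta$ in $\mathcal E$, define
$$V_N=N^{-1/2}\sum_{i=1}^N\Phi(Y_i)+\zeta,\qquad \Phi(x)=\sum_{k=1}^{\bar K}d_kP_k(x^\top\cdot).$$

**Lemma 1.** *Let $\varphi_N:\mathcal E\to[0,1]$ be measurable, with $\varphi_N(v)=1$ for $\|v\|_2>N^{1/8}$. Then, uniformly in $f\in\mathcal A_{p,r}(Q)$,*
$$\mathbb E_f\varphi_N(V_N)-\mathbb E\varphi_N(\sqrt N\,\Pi g+\sqrt2\,\zeta)\to0.$$

All tests that we construct are randomized functions of $V_N$. They also reject when $\|V_N\|_2>N^{1/8}$, an event whose probability under $H_0$ tends to zero. For upper bounds we may therefore assume that $V_N=\sqrt N\,\Pi g+\sqrt2\,\zeta$.

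Fix a window $I\subset\{1,\dots,\bar K\}$. The vector $H^{-1}\Pi_IV_N/(\sqrt{2N}\,b_0\bar\sigma_I)$ then has a known covariance, bounded by the identity. Adding independent Gaussian noise with the complementary covariance gives
$$y=u+\xi,\qquad u=\frac{\Pi_If}{\sqrt2\,b_0\bar\sigma_I},\qquad \xi\text{ standard Gaussian in }\mathcal E_I.\tag{6}$$

**Multilinear tests.** Let $F$ be an $n$-linear form on $\mathcal E_I$. Let $\zeta_1,\dots,\zeta_n$ be new independent standard Gaussian vectors, with average $\bar\zeta$. The Hilbert–Schmidt norm of $F$ satisfies $\|F\|^2=\mathbb EF(\zeta_1,\dots,\zeta_n)^2$. Put $y_i=y+\sqrt n(\zeta_i-\bar\zeta)$ and reject if
$$|F(y_1,\dots,y_n)|>e^{3\ell}n^{n/2}\|F\|.\tag{7}$$
We apply (7) to the forms
$$F_1=\prod_{i=1}^\ell\langle y_{2i-1},y_{2i}\rangle,\qquad F_2=\operatorname{tr}\prod_{i=1}^\ell A(y_{2i-1},y_{2i}),\qquad F_{3,x}=\prod_{i=1}^\ell B_x(y_{4i-3},\dots,y_{4i}),\quad x\in\Lambda.$$
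Here $A(v,v')$ is the operator $\phi\mapsto\Pi_I(vv'\phi)$ on $\mathcal E_I$, and
$$B_x(v_1,\dots,v_4)=\sum_{x'\in\Lambda}\Gamma(x,x')^2\prod_{j=1}^4\langle v_j,z_{x'}\rangle.$$

**Scan over peaks.** For integers $1\le n,a\le|\Lambda|$, let $\mathcal V(n,a)$ be the set of all sums $\sum_{x\in\Omega}\pm z_x$ with
$$\Omega\subset\Lambda,\qquad|\Omega|=n,\qquad\max_{x'\in\Lambda}\sum_{x\in\Omega}\Gamma(x,x')^2\le a.$$

**Lemma 2.** *The elements of $\mathcal V(n,a)$ have $L^2$ norm at most $n^{3/4}a^{1/4}$. For each $j\ge0$, this set contains a net $\mathcal N_j$ of $L^2$ radius $3\cdot2^{-j}n^{3/4}a^{1/4}$ with $|\mathcal N_j|\le\exp(C_0\ell^216^j)$, where $C_0$ is an absolute constant.*

Put $\mathcal N_{-1}=\{0\}$ and $C_1^2=4C_0+2$. The scan rejects if, for some $n,a$, some $j\ge0$, and some $v\in\mathcal N_j$, $v'\in\mathcal N_{j-1}$,
$$|\langle y,v-v'\rangle|>C_1\ell\,4^j\|v-v'\|_2.\tag{8}$$

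The test $T_I$ rejects if any of the tests (7) or (8) does. The final test $T_{\mathtt A}$ rejects if $\|V_N\|_2>N^{1/8}$ or if some $T_I$ rejects. It does not depend on $p,r,Q$ or $\rho$.

## 4 Asymptotic results for analytic classes

Assumption 1 holds throughout, and $p,r,Q>0$ are arbitrary. For $2\le\rho\le\infty$ define
$$\Psi_\rho(I,\alpha,\sigma)=S_\rho(I)\min\big\{\alpha,\ \alpha^{2/\rho}\sigma^{1-2/\rho},\ \sigma(Kw)^{1/(2\rho)}\big\},\qquad \psi_{N,\rho}=\max_I\Psi_\rho(I,\alpha_I,\sigma_I).$$
The maximum runs over all windows. For $1\le\rho<2$ put $\psi_{N,\rho}=\psi_{N,2}$.

For large $N$, the equation $\alpha_\kappa=\sigma_\kappa$ has one real solution $\kappa\ge1$, and $\kappa\asymp(\log N)^{1/\max(r,s)}$. Put $\delta=e^{-p\kappa^r}$ and
$$\gamma_\rho(t)=\max\Big\{\Big(2-\frac{3t}2\Big)\Big(\frac12-\frac1\rho\Big),\ 1-\frac t2-\frac2\rho\Big\}.$$

**Proposition 1.** *Let $2\le\rho\le\infty$. The following four cases cover all $(r,s)$.*

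(a) *If $r<s$ and $r\le1$, then $\psi_{N,\rho}\asymp\delta\kappa^{\gamma_\rho(r)}$.*

(b) *If $r=s\le1$, then $\psi_{N,\rho}\asymp\delta\kappa^{\gamma_\rho(s)+(1-s/2)\left(\frac1\rho-\frac q{2(p+q)}\right)_+}$.*

(c) *If $s<r$ and $s\le1$, then $\psi_{N,\rho}\asymp\delta\kappa^{\gamma_\rho(s)+(1-s/2)/\rho}$.*

(d) *If $r,s>1$, then $\psi_{N,\rho}\asymp\max\{\Psi_\rho(\{k\},\alpha_k,\sigma_k):k=\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$.*

Below, $N'=N/\log\log N$.

### 4.1 Lower bounds for separation rates

**Theorem 1.** *For every $1\le\rho\le\infty$ and $0<\eta<1$ there is $M>0$ such that*
$$\liminf_{N\to\infty}\inf_TR_N(T,\rho,M\psi_{N,\rho})\ge\eta.$$
*For $\rho=\infty$ this also holds with $\psi_{N',\infty}$ in place of $\psi_{N,\infty}$.*

Theorems 1 and 3 of KKP assume $\nu_1>\nu_0+(2-s)/4$. Since $\|H_k\|_{\rm op}\|H_k^{-1}\|_{\rm op}\ge1$, that condition forces $s>2$. No such condition is needed here.

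### 4.2 Upper bounds

Let
$$\beta(\rho)=\frac{\min(\rho-4,\,8-\rho)}{8\rho}\quad\text{for }4<\rho<8,\qquad\beta(\rho)=0\quad\text{otherwise}.$$
Thus $\beta\le1/24$. The key step improves (5) for the signals that $T_I$ can miss.

**Proposition 2.** *Consider (6) with $N$ large. If $u=0$, then $\mathbb P(T_I=1)\le e^{-3\ell}$. If $\mathbb P(T_I=0)>4/\ell$, then for all $2\le\rho\le\infty$,*
$$\|u\|_2\le C\ell^{11/2}(Kw)^{1/4},\qquad\|u\|_\rho\le C\ell^3K^{\beta(\rho)}S_\rho(I)\,\|u\|_2^{2/\rho}.$$

**Theorem 2.** *For every $1\le\rho\le\infty$,*
$$\lim_{N\to\infty}R_N\big(T_{\mathtt A},\rho,(\log\log N)^{10}\kappa^{\beta(\rho)}\psi_{N,\rho}\big)=0.$$
*In particular, $T_{\mathtt A}$ attains the minimax rate up to $(\log\log N)^{10}$ on every analytic class and for every $\rho\in[1,4]\cup[8,\infty]$.*

When the class is known, there is no loss in the following cases.

**Theorem 3.** *We have $\lim_{M\to\infty}\limsup_{N\to\infty}\inf_TR_N(T,\rho,M\varepsilon_N)=0$ if*

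(i) *$1\le\rho\le2$ and $\varepsilon_N=\psi_{N,2}$; or*

(ii) *$\rho=\infty$ and $\varepsilon_N=\psi_{N',\infty}$; or*

(iii) *$r<s$, $r\le1$, $1\le\rho\le\infty$ and $\varepsilon_N=\psi_{N,\rho}$.*

**Remark 1.** Theorems 1 and 3(i) give the exact rate in the problem of KKP for all $(r,s)$. For example, if $s\le1$ and $s<r/2$, their upper bound is reduced by the factor $(\log N)^{(2-s)/(4r)}$. Part (i) is the spherical counterpart of Proposition 3 of Laurent et al. (2012), and its proof follows theirs.

**Remark 2.** The rounding in Proposition 1(d) matters. Let $r=s>1$ and $k_0=0$, and consider the $N$ for which the fractional part of $\kappa$ lies in $[1/4,3/4]$. Then $\psi_{N,2}\le N^{-p/(2(p+q))}e^{-c\kappa^{s-1}}$. So Theorem 2 of KKP needs a correction for $s>1$. The degree chosen in its proof need not be an integer.

**Remark 3.** We do not know whether $\kappa^{\beta(\rho)}$ can be removed for $4<\rho<8$ outside case (iii). The exponent $10$ is not optimized, and no claim is made about small samples or computational cost.

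## 5 Illustration

**Gaussian noise and real analytic densities.** Here $s=2$ and $r=1$. Up to constants, the minimax rate is
$$\exp\Big(-p\sqrt{\tfrac{\log N}{2q}}\Big)\times\begin{cases}1,&1\le\rho\le2,\\(\log N)^{1/8-1/(4\rho)},&2\le\rho\le6,\\(\log N)^{1/4-1/\rho},&6\le\rho\le\infty.\end{cases}$$

**Dominating variance.** Let $s=1<r$. Up to a power of $\log\log N$, the rate is $\delta\kappa^{1/4}$ for all $1\le\rho\le4$, and $\delta\kappa^{1/2-3/(2\rho)}$ for $\rho\ge8$. Testing in $L^4$ is thus essentially no harder than testing in $L^1$. Combining the optimal $L^2$ bound with (5) would lose the factor $\kappa^{1/4-1/(2\rho)}$ for $\rho>2$.

## 6 Proofs

Throughout, $N$ is large. Let $J_N=[3\kappa/4,5\kappa/4]$. Every interval of integers in $J_N$ is a window, and on $J_N$
$$-\frac{d}{dk}\log\alpha_k\asymp\kappa^{r-1},\qquad\frac d{dk}\log\sigma_k\asymp\kappa^{s-1}.\tag{9}$$
Put $\tau=\max_{k\in\mathbb N}\min(\alpha_k,\sigma_k)$, so that $\tau\ge\max(\sigma_{\lfloor\kappa\rfloor},\alpha_{\lceil\kappa\rceil})$. For every fixed $b$,
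$$\max_{k\le3\kappa/4}\sigma_k+\sum_{k\ge5\kappa/4}k^2\alpha_k=o(\kappa^{-b}\tau).\tag{10}$$
Also $\min(\alpha,\sigma)\le\Psi_\rho(I,\alpha,\sigma)\le K^{3/2}\min(\alpha,\sigma)$. Hence $\psi_{N,\rho}\ge\tau$, and a maximizing window lies in $J_N$.

### Proof of Theorem 1

We use Ingster's mixture method (Ingster and Suslina, 2003). Let $U$ be a symmetric random element of $\mathcal E_I$ such that $1+U$ always belongs to the alternative, and let $U'$ be an independent copy. Every test has risk at least $1-\sqrt{\chi^2}$, where
$$1+\chi^2=\mathbb E\big(1+\langle HU,HU'\rangle\big)^N\le\mathbb E\exp\langle U,BU'\rangle,\qquad B=NH^*H|_{\mathcal E_I}.$$
We have $\|B\|_{\rm op}\le b_1^2\sigma_I^{-2}$. With $\mathcal M_j=\mathbb EU^{\otimes j}$,
$$\mathbb E\langle U,BU'\rangle^j=\langle\mathcal M_j,B^{\otimes j}\mathcal M_j\rangle\le\|B\|_{\rm op}^j\,\mathbb E\langle U,U'\rangle^j.$$
Summing over $j$ and using symmetry gives
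$$\chi^2\le\mathbb E\cosh\big(b_1^2\sigma_I^{-2}\langle U,U'\rangle\big)-1.\tag{11}$$

Let $\rho<\infty$ and let $I$ be a maximizing window. Put
$$a=\min(\alpha_I,\sigma_I),\qquad m=\big\lfloor\min(\alpha_I^2/a^2,\sqrt{Kw})\big\rfloor\ge1.$$
Take $U=\theta aU_0$, where $U_0$ is given by Lemma 4 and $\theta$ is a small constant. Then $\|U\|_2\le C\theta\alpha_I\le Q\alpha_I$ and $\|U\|_\infty\le CK\alpha_I\to0$. So $1+U\in\mathcal A_{p,r}(Q)$.

For $\rho\ge2$ we have $S_\rho(I)\,am^{1/\rho}\ge\psi_{N,\rho}/2$, as one sees by treating $\alpha_I\le\sigma_I$ and $\alpha_I>\sigma_I$ separately. Lemma 4 therefore gives $\|U\|_\rho\ge c\theta\psi_{N,\rho}$, also for $\rho<2$. With (11) it gives $\chi^2\le C\theta^4$, which is as small as we wish.

For $\rho=\infty$, let $I$ be a maximizing window for $\psi_{N',\infty}$ and put $a=\min(\alpha_I,\sigma_I\sqrt{\log\log N})$. Take $U=\pm\theta az_x$, with a uniform sign and a uniform point $x$. As before $1+U\in\mathcal A_{p,r}(Q)$, and $\|U\|_\infty\ge\theta\psi_{N',\infty}\ge\theta\psi_{N,\infty}$. Since $|\Gamma|\le1$ and $\mathbb E\Gamma(x,x')^2=1/D$, (11) gives
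$$\chi^2\le D^{-1}\cosh(b_1^2\theta^2\log\log N).$$
This tends to zero for small $\theta$, because $D\ge c(\log N)^{1/\max(r,s)}$. ∎

### Proof of Proposition 2

Let $u=0$, and recall that $|\Lambda|\le Ce^{2\ell}$. By Lemmas 5 and 2, the probability of rejection is at most
$$(|\Lambda|+2)e^{-6\ell}+2|\Lambda|^2\sum_{j\ge0}e^{-\ell^216^j}\le e^{-3\ell}.$$

Now suppose that $\mathbb P(T_I=0)>4/\ell$. By Lemma 5 and the Gaussian tail bound, every form in (7) and every pair in (8) satisfy
$$|F(u,\dots,u)|\le\ell^{11\ell}\|F\|,\qquad|\langle u,v-v'\rangle|\le2C_1\ell\,4^j\|v-v'\|_2.\tag{12}$$

**The $L^2$ bound.** Since $\|F_1\|=D^{\ell/2}$, we get $\|u\|_2^2\le\ell^{11}\sqrt D$.

**The $L^4$ bound.** The operators $A_i=A(\zeta_{2i-1},\zeta_{2i})$ are independent and symmetric. Since $\mathbb E\zeta_1(x)\zeta_1(x')=Z_I(x,x')$, the operator $\mathbb EA_1^2$ is the restriction to $\mathcal E_I$ of the integral operator with kernel $Z_I^3$. By the Funk–Hecke formula and (2), its eigenvalue on $\mathcal E_k$ is
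$$\int Z_I(x,x')^3P_k(x^\top x')\,d\mu(x')\le CD^3\int_0^\pi\frac{\sin\theta\,d\theta}{(1+K\sin\theta)^2}\le CKw^3\ell.$$
Integrating out $A_\ell,\dots,A_1$ in turn gives
$$\|F_2\|^2\le D\,\mathbb E\operatorname{tr}(A_1\cdots A_\ell A_\ell\cdots A_1)\le D^2(CKw^3\ell)^\ell.$$
The operator $A(u,u)$ is positive semidefinite, so $\|A(u,u)\|_{\rm op}^\ell\le F_2(u,\dots,u)$. Using (12) and $D^{1/\ell}\le C$, we obtain
$$\|u\|_4^4=\langle A(u,u)u,u\rangle\le C\ell^{12}K^{1/2}w^{3/2}\|u\|_2^2=C\ell^{12}S_4(I)^4\|u\|_2^2.$$

**The $L^\infty$ bound.** By Schur's test and (4),
$$\|B_x\|^2=\sum_{x',x''\in\Lambda}\Gamma(x,x')^2\,\Gamma(x',x'')^4\,\Gamma(x,x'')^2\le C\ell^2.$$
Since $\|F_{3,x}\|=\|B_x\|^\ell$, (12) gives
$$\sum_{x'\in\Lambda}\Gamma(x,x')^2\langle u,z_{x'}\rangle^4\le C\ell^{12},\qquad x\in\Lambda.\tag{13}$$
The term $x'=x$ and (3) give $\|u\|_\infty\le C\ell^3S_\infty(I)$.

**The $L^8$ bound.** We claim that
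$$\langle u,v\rangle\le Cn^{3/4}a^{1/4}\sqrt{\ell\|u\|_2},\qquad v\in\mathcal V(n,a).\tag{14}$$
If $\|u\|_2\le\ell$, this follows from the norm bound in Lemma 2. Otherwise let $v_j$ be a nearest point to $v$ in $\mathcal N_j$, and write $v=(v-v_J)+\sum_{j=0}^J(v_j-v_{j-1})$. Lemma 2 and (12) give
$$\langle u,v\rangle\le Cn^{3/4}a^{1/4}\Big(2^{-J}\|u\|_2+\ell\sum_{j=0}^J2^j\Big).$$
Choosing $2^J\asymp\sqrt{\|u\|_2/\ell}$ proves (14).

Order the numbers $|\langle u,z_x\rangle|$, $x\in\Lambda$, as $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Omega$ consist of the points giving the first $n$ of them, and put
$$a=\Big\lceil\max_{x'\in\Lambda}\sum_{x\in\Omega}\Gamma(x,x')^2\Big\rceil.$$
This maximum lies in $[1,n]$, so (13) gives $a\lambda_n^4\le C\ell^{12}$. Apply (14) to $v=\sum_{x\in\Omega}\pm z_x$, with the signs of $\langle u,z_x\rangle$. Since $\langle u,v\rangle\ge n\lambda_n$, we get $n\lambda_n^4\le Ca\ell^2\|u\|_2^2$. Hence
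$$n\lambda_n^8\le C\ell^{14}\|u\|_2^2.$$
Divide by $n$, sum over $n\le|\Lambda|$ and use (3):
$$\|u\|_8^8\le CD^4K^{-2}\ell^{15}\|u\|_2^2\le C\ell^{15}S_8(I)^8\|u\|_2^2.$$

**Interpolation.** For $u\ne0$ we have shown that $\|u\|_\rho/\|u\|_2^{2/\rho}\le C\ell^3S_\rho(I)$ at $\rho=2,4,8,\infty$. The logarithm of the left side is convex in $1/\rho$, while $\log S_\rho(I)$ is affine in $1/\rho$ on each side of $\rho=6$. This settles $\rho\notin(4,8)$. Between $4$ and $8$, the chord of $\log S_\rho(I)$ exceeds it by $\beta(\rho)\log(K/w)$. ∎

### Proof of Theorem 2

There are at most $\bar K^2\le e^{2\ell}$ windows, so the error of the first kind tends to zero. Since $\|\cdot\|_\rho\le\|\cdot\|_2$ for $\rho\le2$, we may assume $\rho\ge2$. Write $\beta=\beta(\rho)$.

Let $f\in\mathcal A_{p,r}(Q)$ be such that $\mathbb P(T_I=0)>4/\ell$ for every window $I\subset\{1,\dots,\bar K\}$. It suffices to show that
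$$\|f-1\|_\rho\le C\ell^{19/2}\kappa^\beta\psi_{N,\rho},\tag{15}$$
because such an $f$ then lies outside the alternative for large $N$.

Proposition 2, (5) and the bound $\|\Pi_If\|_2\le Q\bar\alpha_I$ give
$$\|\Pi_If\|_\rho\le C\ell^{17/2}K^\beta\,\Psi_\rho(I,\bar\alpha_I,\bar\sigma_I).\tag{16}$$

Note that $\bar K/\kappa\to\infty$ and that $\bar K$ is bounded by a power of $\kappa$. By (10), the degrees $k>\bar K$ contribute $o(\tau)$ to $\|f-1\|_\rho$. By (16) for windows of length one, the degrees $k\le\bar K$ with $\min(\alpha_k,\sigma_k)\le\tau\bar K^{-3}$ contribute at most $C\ell^{17/2}\tau$ in total.

By (9) and (10), the remaining degrees form an interval in $J_N$. Split it into three parts and cut each part into windows as follows.

- Where $\alpha_k\le\sigma_k$, require $\bar\alpha_I\le2\alpha_I$. The minimum in $\Psi_\rho(I,\alpha_I,\sigma_I)$ is then its first term.
- Where $\sigma_k<\alpha_k\le\bar K\sigma_k$, require both $\bar\alpha_I\le2\alpha_I$ and $\bar\sigma_I\le2\sigma_I$.
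- Where $\alpha_k>\bar K\sigma_k$, require $\bar\sigma_I\le2\sigma_I$. The minimum is then its third term.

In each part the constrained sequences are monotone, with values in $[\tau\bar K^{-3},\tau\bar K]$. So $C\ell$ windows suffice. On each of them,
$$\Psi_\rho(I,\bar\alpha_I,\bar\sigma_I)\le2\Psi_\rho(I,\alpha_I,\sigma_I)\le2\psi_{N,\rho}.$$
Summing (16) over these windows proves (15). ∎

### Proof of Theorem 3

Let $I_j^-$ be the window of length $w_j^-=\lceil j^{1-s}/2\rceil$ ending at $j$. Let $I_j^+$ be the window of length $w_j^+=\lceil j^{1-r}/2\rceil$ starting at $j$. Then $\sigma_k\asymp\sigma_j$ on $I_j^-$ and $\alpha_k\asymp\alpha_j$ on $I_j^+$. Comparison with an integral, or with a geometric series when the exponent is at least one, gives
$$\sum_{k=1}^jd_k\sigma_k^{n}\le Cjw_j^-\sigma_j^{n}\quad(n=2,4),\qquad\sum_{k\ge j}d_k\alpha_k^2\le Cjw_j^+\alpha_j^2.\tag{17}$$

**Case (i).** It suffices to treat $\rho=2$. Put $v_j=(\sum_{k=1}^jd_k\sigma_k^4)^{1/2}$. By (17) and the window $I_j^-$, we have $\min(\alpha_j^2,v_j)\le C\psi_{N,2}^2$ for all $j$. Let $L$ be the largest $j$ with $v_j\le\alpha_j^2$. Then $L\le\kappa$ and $v_L+\alpha_{L+1}^2\le C\psi_{N,2}^2$.

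The statistic $G=\sum_{k=1}^L\sigma_k^2(\|\Pi_kV_N\|_2^2-2d_k)$ is centred under $H_0$. In general,
$$\mathbb EG\ge b_0^{-2}\big(\|f-1\|_2^2-Q^2\alpha_{L+1}^2\big),\qquad\operatorname{Var}G\le8v_L^2+8v_L\,\mathbb EG.$$
Reject when $G>M\psi_{N,2}^2$. For large $M$, Chebyshev's inequality bounds the risk at separation $M\psi_{N,2}$ by $CM^{-2}+o(1)$.

**Cases (ii) and (iii).** For $L\le\bar K$, let $\hat f_L=N^{-1/2}\sum_{k=1}^LH_k^{-1}\Pi_kV_N$. The Gaussian field $\hat f_L-\sum_{k=1}^L\Pi_kf$ is centred, with variance at most $2b_0^2\sum_{k=1}^Ld_k\sigma_k^2$ at each point. By (3) with $K=\bar K$ and a union bound, its supremum norm is at most
$$t_L=C\Big(\ell\sum_{k=1}^Ld_k\sigma_k^2\Big)^{1/2}$$
with probability tending to one. The test $\|\hat f_L\|_\infty>t_L$ therefore has vanishing risk at any separation larger than
$$2t_L+\sup_{f\in\mathcal A_{p,r}(Q)}\Big\|\sum_{k>L}\Pi_kf\Big\|_\rho.\tag{18}$$

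In case (ii), take $L=\lfloor\kappa'\rfloor$, where $\kappa'$ is the value of $\kappa$ for $N'$. The supremum in (18) is at most $Q(\sum_{k>L}d_k\alpha_k^2)^{1/2}$. By (17) and the windows $I_L^-$ and $I_{L+1}^+$, both terms in (18) are at most $C\psi_{N',\infty}$.

In case (iii) we may assume $\rho\ge2$. Take $L=\lfloor\kappa-\kappa^{1-r}\rfloor$. By (9) and (10), $t_L=o(\delta)$. Cover $(L,5\kappa/4]$ by consecutive windows of length $\lceil\kappa^{1-r}\rceil$. The $i$th of them has $\bar\alpha_I\le C\delta e^{-ci}$ and $S_\rho(I)\le C\kappa^{\gamma_\rho(r)}$. By (5) and (10), the supremum in (18) is at most $C\delta\kappa^{\gamma_\rho(r)}$. Proposition 1(a) completes the proof. ∎

## 7 Appendix

The first lemma uses the classical zonal and Knapp examples for (5).

**Lemma 3.** *For every window $I$ and $\rho\ge2$ there is $\phi\in\mathcal E_I$ with $\|\phi\|_2=1$, $\|\Pi_k\phi\|_2^2\le2/w$ for all $k$, and $\|\phi\|_\rho\ge cS_\rho(I)$.*

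*Proof.* For $\rho\ge6$ take $\phi=z_x$. Then $\|\Pi_k\phi\|_2^2=d_k/D\le2/w$ for $k\in I$. By Bernstein's inequality for polynomials, $\phi\ge\sqrt D/2$ on a cap of radius $c/K$.

For $\rho<6$ use the latitude $\vartheta$ and the longitude $\varphi$. Write the normalized complex harmonics as $\Theta_{kn}(\vartheta)e^{in\varphi}$, with $\Theta_{kn}$ real and $\Theta_{kn}(0)\ge0$. Compare the addition formula on the equator with the expansion
$$P_k(\cos\varphi)=\sum_{j=0}^kc_jc_{k-j}e^{i(k-2j)\varphi},\qquad c_j=4^{-j}\binom{2j}j\asymp(1+j)^{-1/2}.$$
For $k\in I$ and $n=k-2j$ with $0\le2j<w$, this gives $\Theta_{kn}(0)^2=d_kc_jc_{k-j}\ge c\sqrt{K/w}$. These orders satisfy $n\ge1$ and $|n-K|<w$.

The function $\Theta=\Theta_{kn}$ is even and solves
$$(\cos\vartheta\,\Theta')'=-\cos\vartheta\,\big(k(k+1)-n^2/\cos^2\vartheta\big)\Theta.$$
The last bracket is $O(Kw)$ for $|\vartheta|\le(Kw)^{-1/2}$. Integrating twice shows that $\Theta\ge\Theta(0)/2$ for $|\vartheta|\le c(Kw)^{-1/2}$. Also, $\cos n\varphi\ge1/2$ whenever $|\varphi|\le1/(4w)$ and $\cos K\varphi\ge3/4$. These conditions on $(\vartheta,\varphi)$ define a set of measure at least $cK^{-1/2}w^{-3/2}$.

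Let $\phi$ be the normalized sum of the $w\lceil w/2\rceil$ functions $\Theta_{kn}(\vartheta)\cos n\varphi$. They are orthogonal and have equal norms, so $\|\Pi_k\phi\|_2^2=1/w$ for $k\in I$. On the set above, $\phi\ge cK^{1/4}w^{3/4}$. ∎

The next prior adapts the sparse priors of Ingster and Suslina (2003) and Baraud (2002), with random rotations in place of random coordinates.

**Lemma 4.** *Let $1\le\rho<\infty$ and let $1\le m\le\sqrt{Kw}$ be an integer. There is a symmetric random $U_0\in\mathcal E_I$ with the following properties.*

- *Almost surely, $\|U_0\|_2\le C\sqrt m$.*
- *Almost surely, $\|U_0\|_\rho\ge cS_\rho(I)m^{1/\rho}$ if $\rho\ge2$, and $\|U_0\|_\rho\ge c\sqrt m$ if $\rho<2$.*
- *For an independent copy $U_0'$ and $0\le t\le1/5$, we have $\mathbb E\cosh(t\langle U_0,U_0'\rangle)\le1+Ct^2$.*

*Proof.* Since $(\cosh tx-1)/t^2$ increases with $t$, it suffices to bound the last expectation by a constant at $t=1/5$.

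For $\rho<2$, let $U$ be uniform on the sphere of radius $\sqrt m$ in $\mathcal E_I$. Then $\mathbb E\cosh(t\langle U,U'\rangle)\le\exp(t^2m^2/(2D))\le C$. Moreover $\mathbb E|U(x)|\ge c\sqrt m$ for every $x$, while $\|U\|_1\le\sqrt m$. So the event $\|U\|_1\ge c\sqrt m/2$ has probability bounded below. Define $U_0$ by conditioning on it.

For $\rho\ge2$, let $\phi_1,\dots,\phi_m$ be independent uniform rotations of the function $\phi$ of Lemma 3. Put $U=\sum_i\epsilon_i\phi_i$, with independent uniform signs. Schur's orthogonality relations give, for $v\in\mathcal E_I$,
$$\mathbb E\langle\phi_i,v\rangle^2=\sum_{k\in I}\frac{\|\Pi_k\phi\|_2^2\,\|\Pi_kv\|_2^2}{d_k}\le\frac{\|v\|_2^2}{Kw}.\tag{19}$$
Thus $\mathbb E\sum_{i\ne j}\langle\phi_i,\phi_j\rangle^2\le1$. The event $E_1$ that the Gram matrix of the $\phi_i$ has operator norm at most $3$ therefore has probability at least $3/4$. On $E_1$ we have $\|U\|_2^2\le3m$.

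Given the rotations,
$$\mathbb E_\epsilon\|U\|_\rho^\rho\ge\int\Big(\sum_i\phi_i^2\Big)^{\rho/2}d\mu\ge m\|\phi\|_\rho^\rho.$$
By the Kahane and Paley–Zygmund inequalities, $E_2=\{\|U\|_\rho^\rho\ge m\|\phi\|_\rho^\rho/2\}$ has conditional probability at least $c$. Let $U_0$ be $U$ conditioned on $E_1\cap E_2$. Its law is symmetric.

It remains to bound $\mathbb E[\mathbb 1_{E_1}\mathbb 1_{E_1'}\cosh(t\langle U,U'\rangle)]$. On $E_1\cap E_1'$, the matrix $G=(\langle\phi_i,\phi_j'\rangle)$ has operator norm at most $3$. Replacing each vector of signs by a standard Gaussian vector can only increase the exponential moment, so
$$\mathbb E_{\epsilon,\epsilon'}\cosh(t\epsilon^\top G\epsilon')\le\det(\mathrm{Id}-t^2G^\top G)^{-1/2}\le\exp\Big(t^2\sum_j\omega_j\Big),\qquad\omega_j=\sum_iG_{ij}^2.$$
Now drop $\mathbb 1_{E_1'}$ and condition on $(\phi_i)$ in $E_1$. The $\omega_j$ are independent, lie in $[0,3]$, and have mean at most $m/(Kw)$ by (19). The expectation is therefore at most $(1+2t^2m/(Kw))^m\le2$. ∎

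Estimating traces of powers by cycles of independent observations is a known device; see Kong and Valiant (2017). The next lemma avoids any variance computation under the alternative.

**Lemma 5.** *Let $n\le4\ell$, with $\ell$ large. The test (7) has level at most $e^{-6\ell}$. It rejects with probability at least $1-4/\ell$ if $|F(u,\dots,u)|>\ell^{11\ell}\|F\|$.*

*Proof.* A covariance computation shows that the $y_i$ are independent with law $\mathcal N(u,n\,\mathrm{Id})$. The level follows from Chebyshev's inequality.

Let $X\sim\mathcal N(b,v^2)$ with $v>0$, and let $\eta\le1/2$. Then
$$\mathbb P(|X|<\eta|b|)\le\frac{2\eta|b|}{v\sqrt{2\pi}}e^{-b^2/(8v^2)}\le\eta.$$
The bound by $\eta$ is trivial when $v=0$. Put $G_i=F(y_1,\dots,y_i,u,\dots,u)$. Given $y_1,\dots,y_{i-1}$, the variable $G_i$ is Gaussian with mean $G_{i-1}$. Take $\eta=\ell^{-2}$. With probability at least $1-n\eta\ge1-4/\ell$,
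$$|G_n|\ge\ell^{-8\ell}|G_0|>\ell^{3\ell}\|F\|\ge e^{3\ell}(4\ell)^{2\ell}\|F\|.\qquad∎$$

### Proof of Lemma 1

Let $\bar D=\dim\mathcal E$, so that $\|\Phi(x)\|_2^2=\bar D\le C\bar K^2$. Both random vectors have mean $\sqrt N\,\Pi g$ and total variance at most $2\bar D$. If $\|\Pi g\|_2>N^{-1/4}$, both expectations therefore tend to one.

Otherwise $\|g-1\|_2\le2N^{-1/4}$, because $\sup_{k>\bar K}\|H_k\|_{\rm op}=o(N^{-1})$. The covariance $\Sigma$ of $\Phi(Y_1)$ satisfies
$$\Sigma-\mathrm{Id}=\int\Phi\otimes\Phi\,(g-1)\,d\mu-\Pi g\otimes\Pi g,$$
which has trace norm at most $C\bar DN^{-1/4}$.

We use Lindeberg's replacement argument. Differentiating the Gaussian density shows that $v\mapsto\mathbb E\varphi_N(v+\zeta)$ has second and third derivatives bounded by an absolute constant in every unit direction. Replace the vectors $\Phi(Y_i)$ one at a time by independent $\mathcal N(\Pi g,\mathrm{Id})$ vectors. By Taylor's formula, the total error is at most $C(\bar DN^{-1/4}+\bar D^{3/2}N^{-1/2})$, which tends to zero. ∎

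### Proof of Lemma 2

For $v=\sum_{x\in\Omega}\epsilon_xz_x\in\mathcal V(n,a)$ and $x'\in\Lambda$, the Cauchy–Schwarz inequality gives $|\langle v,z_{x'}\rangle|\le\sqrt{na}$. Summing over $x'\in\Omega$ gives $\|v\|_2^2\le n\sqrt{na}$.

For the nets we apply Maurey's empirical method (Pisier, 1981) to a truncated kernel. Put $t=4^{-j}\sqrt{na}$ and $\tilde\Gamma=\Gamma\,\mathbb 1_{\{|\Gamma|\le a/t\}}$. Since $|\Gamma-\tilde\Gamma|\le t\Gamma^2/a$,
$$\Big|\langle v,z_{x'}\rangle-\sum_{x\in\Omega}\epsilon_x\tilde\Gamma(x,x')\Big|\le t,\qquad x'\in\Lambda.$$

For $x$ uniform in $\Omega$, the variable $n\epsilon_x\tilde\Gamma(x,x')$ has the last sum as its mean. It is bounded by $na/t$ and has second moment at most $na$. By Bernstein's inequality, an average of $m$ independent copies deviates from the mean by more than $t$ with probability at most $2\exp(-3m\,16^{-j}/10)$. Take $m=\lceil C\ell16^j\rceil$ and use a union bound over $x'$. Some realization of the average is then within $2t$ of $x'\mapsto\langle v,z_{x'}\rangle$, uniformly on $\Lambda$.

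As $v$ varies, these averages range over at most $(2|\Lambda|)^m\le\exp(C_0\ell^216^j)$ functions. Suppose that $v$ and $v'$ have the same approximant. Then $|\langle v-v',z_x\rangle|\le4t$ on $\Lambda$. Since $v-v'$ is a signed sum of $2n$ vectors $z_x$, we get $\|v-v'\|_2^2\le8nt$. Choosing one $v$ for each approximant that occurs gives the net. ∎

### Proof of Proposition 1

Only windows in $J_N$ matter, and we use (9) throughout. In cases (a)–(c), put $t=\min(r,s)$ and $w_0=\kappa^{1-t}$. Then
$$S_\rho(I)\le C\kappa^{\gamma_\rho(t)}(1+w/w_0)^{1/2},\qquad(Kw)^{1/(2\rho)}\le C\kappa^{(1-t/2)/\rho}(1+w/w_0)^{1/4}.$$
Both bounds have the exact order when $w=\lceil w_0\rceil$.

(a) If $K<\kappa-w_0$, then $\sigma_I\le\delta\exp(-c\kappa^{s-r})$ and the window is negligible. Otherwise $\alpha_I\le C\delta e^{-cw/w_0}$, which gives the upper bound. The window of length $\lceil w_0\rceil$ starting at $\lceil\kappa\rceil$ attains it.

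(b) Let $k$ be the midpoint of $I$ and put $\Delta=\kappa^s-k^s$. Then
$$\alpha_I\le C\delta e^{p\Delta-cw/w_0},\qquad\sigma_I\le C\delta e^{-q\Delta-cw/w_0},$$
with the exact order when $w=\lceil w_0\rceil$. It remains to maximize
$$\min\big\{e^{p\Delta},\ e^{(2(p+q)/\rho-q)\Delta},\ e^{-q\Delta}\kappa^{(1-s/2)/\rho}\big\}.$$
The maximum occurs at $\Delta=0$ or at $e^{2(p+q)\Delta}=\kappa^{1-s/2}$. Windows of length $\lceil w_0\rceil$ realize both values of $\Delta$ up to $O(1)$.

(c) If $I$ ends beyond $\kappa+w_0$, then $\alpha_I\le\delta\exp(-c\kappa^{r-s})$ and the window is negligible. Otherwise $\sigma_I\le C\delta e^{-cw/w_0}$, which gives the upper bound. The window of length $\lceil w_0\rceil$ ending at $\lfloor\kappa-w_0\rfloor$ attains it, since there $\sigma_I\asymp\delta$ and $\alpha_I\ge\delta\exp(c\kappa^{r-s})$.

(d) A window containing a degree other than $\lfloor\kappa\rfloor$ and $\lceil\kappa\rceil$ has $\min(\alpha_I,\sigma_I)\le\tau\exp(-c\kappa^{\min(r,s)-1})$, so it is negligible. The window formed by these two degrees contributes at most a constant times either of them alone. ∎

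## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

*Adaptive minimax detection of heterogeneous Gaussian blocks.* Preprint, arXiv:2612.47594.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8:577–606.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.*, 35:1907–1930.

Dai, F. and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer.

Healy, D. M., Hendriks, H. and Kim, P. T. (1998). Spherical deconvolution. *J. Multivariate Anal.*, 67:1–22.

Ingster, Y. I., Sapatinas, T. and Suslina, I. A. (2012). Minimax signal detection in ill-posed inverse problems. *Ann. Statist.*, 40:1524–1549.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

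Kim, P. T. and Koo, J.-Y. (2002). Optimal spherical deconvolution. *J. Multivariate Anal.*, 80:21–42.

Kim, P. T., Koo, J.-Y. and Pham Ngoc, T. M. (2016). Supersmooth testing on the sphere over analytic classes. *J. Nonparametr. Stat.*, 28(1).

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.*, 45:2218–2247.

Lacour, C. and Pham Ngoc, T. M. (2014). Goodness-of-fit test for noisy directional data. *Bernoulli*, 20:2131–2168.

Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.*, 6:91–122.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V. École Polytechnique.

Schluttenhofer, S. and Johannes, J. (2020). Adaptive minimax testing for circular convolution. arXiv:2007.06388.

Sogge, C. D. (1986). Oscillatory integrals and spherical harmonics. *Duke Math. J.*, 53:43–65.

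Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.
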